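# A Short Proof of Convergence and Exact Rates for Policy Gradient Methods Under Distribution Mismatch

Claude

*Autonomous unpublished manuscript*

## Abstract

On-policy policy gradient algorithms usually weight states by their undiscounted visit frequencies, although the objective is discounted. Wang, Zhou, He and Duan proved that the resulting tabular updates still reach the optimal value, and they found the exact coefficient of the $1/t$ objective error for softmax policies. Their proof imports a global convergence theorem and then analyzes the rate separately. We give a short, self-contained proof of both results, for every constant stepsize and every initialization. For softmax policies, both follow from one limit: on a suitable time scale, the exponentials of the negated logits grow linearly, with slopes equal to the negated limiting advantages. Exponentials are positive, so no limiting advantage is positive, which is global optimality. The softmax normalizer is a homogeneous polynomial in the same exponentials, which gives the exact coefficient.

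## 1 Introduction

### 1.1 Problem Description and Motivation

Policy gradient methods improve a parameterized policy by averaging local ascent directions over states. For a discounted objective, the policy gradient theorem (Sutton et al., 1999) prescribes the discounted state distribution for this average. Common implementations use the undiscounted distribution instead (Thomas, 2014). The resulting direction need not be the gradient of any function (Nota and Thomas, 2020), so the usual theory of gradient ascent does not cover it.

Wang et al. (2025) determined the effect of this mismatch on tabular policies. Their Theorem 1 states that the objective still converges to its optimal value. Their main rate result, Theorem 2, builds on this and shows that the softmax error is $C/t+o(1/t)$. The constant $C$ is explicit and depends on neither the initial logits nor the sizes of the optimality gaps. We prove both theorems at full strength from textbook facts. Their separate bounds for non-tabular parameterizations are not considered here.

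### 1.2 Related work

Agarwal et al. (2021) proved global convergence of exact softmax policy gradient for small stepsizes. They classify actions by the sign of the limiting advantage and determine, through a sequence of lemmas, which logits diverge. Mei et al. (2020) derived an $O(1/t)$ rate, and Liu et al. (2024) extended it to every constant stepsize. Liu et al. (2023) treated the direct parameterization for every constant stepsize. Laroche and Tachet des Combes (2021) allowed general state weights. They proved monotonicity of the values, optimality of their limit when the cumulative weights diverge, and an asymptotic upper bound on the error. Our monotonicity lemma and our treatment of the direct parameterization follow this line of work and are not new.

Wang et al. (2025) obtain global convergence from the optimality theorem of Laroche and Tachet des Combes. For the rate, they use the increments of $e^{-\theta}$, conservation of the sum of the logits, and the Stolz–Cesàro theorem. We take these three tools from their proof.

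The first two tools also appear in work on a single softmax distribution. Lattimore (2026) uses them to bound the logits in stochastic bandits. Bengio et al. (2026, Appendix A) use them in a short convergence proof for gradient flow with fixed costs. They observe that an upper bound on $e^{-\theta}$ and the conservation law together bound the logits on both sides. The same observation shows that our time scale diverges. Here the updates are discrete, the stepsize is arbitrary, the action values change with the policy, and the exact rate is required.

### 1.3 Contributions

- **One limit for both theorems.** We introduce a time scale $\tau_t$ on which $e^{-\theta_t}/\tau_t$ converges. The limit is established before anything is known about optimality, and optimality is read off from its sign. No external convergence theorem and no classification of actions is needed.
- **The exact coefficient by homogeneity.** Writing the softmax normalizer as a homogeneous polynomial in $e^{-\theta_t}$ converts $\tau_t$ back to the iteration count. This replaces the pairwise comparison of suboptimal actions and the separate analysis of the optimal logit.

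### 1.4 Organization

Section 2 fixes the setting. Section 3 states the theorems and compares the proofs, and Section 4 concludes. Appendix A proves three lemmas, of which Lemma 3 contains the new argument. Appendix B deduces the theorems.

## 2 Background

### 2.1 Policy gradient methods

**Markov decision processes:** Let $\langle\mathcal S,\mathcal A,R,\mathbb P,\gamma,d_0\rangle$ be a finite MDP with $n=|\mathcal A|$ actions, rewards $|R(s,a)|\le R_{\max}$, discount factor $\gamma\in[0,1)$ and initial distribution $d_0$. A stationary policy $\pi$ is a point of the compact set $\Pi=\prod_s\Delta(\mathcal A)$. It has a transition matrix $P^\pi$, a mean reward vector $r_\pi$, and

$$V^\pi=\sum_{k\ge0}(\gamma P^\pi)^kr_\pi,\qquad J(\pi)=d_0^\top V^\pi,\qquad \mu_{\pi,\gamma}^\top=\sum_{k\ge0}d_0^\top(\gamma P^\pi)^k .$$

Some policy maximizes $V^\pi$ at all states simultaneously (Puterman, 1994, Chapter 6). We write $V^*$ for its value function and $J^*=d_0^\top V^*$.

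**Continuing and episodic MDPs:** In a continuing MDP, put $\tilde{\mathcal S}=\mathcal S$. An episodic MDP has an absorbing state $z$ with zero reward and $d_0(z)=0$, and we put $\tilde{\mathcal S}=\mathcal S\setminus\{z\}$. As in Wang et al. (2025), $d_0$ is positive on $\tilde{\mathcal S}$.

**Advantages:** For any vector $V\in\mathbb R^{\mathcal S}$, let

$$A_V(s,a)=R(s,a)+\gamma\sum_{s'}\mathbb P(s'\mid s,a)V(s')-V(s).$$

The advantage function of $\pi$ is $A^\pi=A_{V^\pi}$, and $Q^\pi(s,a)=V^\pi(s)+A^\pi(s,a)$. The optimality gaps are $\delta_{s,a}=-A_{V^*}(s,a)$. We have $\sum_a\pi(a\mid s)A^\pi(s,a)=0$, and all advantages and gaps vanish at $z$.

We use the performance difference identity (Kakade and Langford, 2002) in the form

$$V^\pi-V=\sum_{k\ge0}(\gamma P^\pi)^kg,\qquad\text{where } g(s)=\sum_a\pi(a\mid s)A_V(s,a). \tag{1}$$

It holds for every $\pi$ and $V$, because $g=r_\pi-(I-\gamma P^\pi)V=(I-\gamma P^\pi)(V^\pi-V)$.

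### 2.2 Distribution mismatch

The discounted state distribution on $\tilde{\mathcal S}$ is

$$d_{\pi,\gamma}(s)=\frac{\mu_{\pi,\gamma}(s)}{\kappa_\pi},\qquad \kappa_\pi=\sum_{s'\in\tilde{\mathcal S}}\mu_{\pi,\gamma}(s').$$

In an episodic MDP, the undiscounted distribution $d_\pi$ is given by the same formula with $\gamma=1$, and both distributions are set to zero at $z$. In a continuing MDP, $d_\pi$ is the stationary distribution of $P^\pi$.

We study updates along the direction

$$\sum_s w_\pi(s)\sum_a\nabla_\theta\pi(a\mid s)\,Q^\pi(s,a).$$

The choice $w_\pi=d_{\pi,\gamma}$ gives the *normalized exact* update, and $w_\pi=d_\pi$ gives the *biased* update.

## 3 Main results

The assumptions are those of Wang et al. (2025).

**Assumption 1 (Almost-sure absorption).** If the MDP is episodic, every stationary policy reaches $z$ with probability one from every state.

**Assumption 2 (Ergodicity).** If the MDP is continuing, $P^\pi$ is irreducible and aperiodic for all $\pi\in\Pi$.

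### 3.1 Tabular policy parameterization

Fix a stepsize $\eta>0$ and one of the two weights. Write $\pi_t=\pi_{\theta_t}$, and let $h_t(s)=\eta\,w_{\pi_t}(s)$ be the effective stepsize at state $s$.

**Direct parameterization:** Here $\pi_\theta(a\mid s)=\theta_{s,a}$ and $\theta_0\in\Pi$. Euclidean projection onto $\Pi$ acts state by state, so the update is

$$\theta_{t+1,s}=\operatorname{Proj}_{\Delta(\mathcal A)}\bigl(\theta_{t,s}+h_t(s)\,Q^{\pi_t}(s,\cdot)\bigr). \tag{2}$$

**Tabular softmax parameterization:** Here $\pi_\theta(a\mid s)=e^{\theta_{s,a}}/\sum_be^{\theta_{s,b}}$ and $\theta_0\in\mathbb R^{\mathcal S\times\mathcal A}$. The update is

$$\theta_{t+1,s,a}=\theta_{t,s,a}+h_t(s)\,\pi_t(a\mid s)\,A^{\pi_t}(s,a). \tag{3}$$

**Theorem 1 (Global convergence).** *Let Assumptions 1 and 2 hold. For either weight, every $\eta>0$ and every initialization, the iterates of (2) and of (3) satisfy $V^{\pi_t}\to V^*$. In particular, $J(\pi_t)\to J^*$.*

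*Proof.* See Appendix B.1. ∎

The exact rate requires one more assumption.

**Assumption 3 (Unique optimal action).** At each $s\in\tilde{\mathcal S}$, exactly one action $a^*(s)$ has zero optimality gap.

**Theorem 2 (Exact asymptotic rates).** *Let Assumptions 1–3 hold, and let $\pi^*$ be an optimal policy. Let $\pi_t^{\mathrm e}$ and $\pi_t^{\mathrm b}$ be the normalized exact and biased iterates of (3), with any stepsize $\eta>0$ and any initializations. Then*

$$\lim_{t\to\infty}t\,[J^*-J(\pi_t^{\mathrm e})]=\frac{\kappa_{\pi^*}(n-1)\,|\tilde{\mathcal S}|}{\eta n}, \tag{4}$$

$$\lim_{t\to\infty}t\,[J^*-J(\pi_t^{\mathrm b})]=\frac{\kappa_{\pi^*}(n-1)}{\eta n}\sum_{s\in\tilde{\mathcal S}}\frac{d_{\pi^*,\gamma}(s)}{d_{\pi^*}(s)}. \tag{5}$$

*Proof.* See Appendix B.2. ∎

**Corollary 1 (Comparison of the two updates).** *In the setting of Theorem 2, if $n>1$, then*

$$\lim_{t\to\infty}\frac{J^*-J(\pi_t^{\mathrm b})}{J^*-J(\pi_t^{\mathrm e})}=\frac1{|\tilde{\mathcal S}|}\sum_{s\in\tilde{\mathcal S}}\frac{d_{\pi^*,\gamma}(s)}{d_{\pi^*}(s)}.$$

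*Proof.* Divide (5) by the positive limit (4). ∎

### 3.2 Comparison with the original proof

The proof of Theorem 2 in Wang et al. (2025) has four stages:

1. Import global convergence from Laroche and Tachet des Combes (2021), and deduce that the policies converge.
2. Compare the increments of $e^{-\theta}$ for pairs of suboptimal actions, and show by a domination argument that every suboptimal logit diverges.
3. Find the limiting probability ratio of each such pair.
4. Insert these ratios into a second expansion, for the odds of the optimal action against a suboptimal one.

Here the single limit (9) below replaces the first three stages, including the imported theorem. The fourth stage becomes the substitution of (9) into a polynomial. Convergence of the policies comes out as a consequence of the rate.

**Remark 1 (General weights).** Up to equation (11), the softmax proof uses only that the $h_t(s)$ are positive and bounded and that $H_t(s)=\sum_{k<t}h_k(s)\to\infty$ on $\tilde{\mathcal S}$. For any such effective stepsizes, under Assumption 3 and with $n>1$, it therefore gives

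$$J^*-J(\pi_t)\sim\frac{n-1}{n}\sum_{s\in\tilde{\mathcal S}}\frac{\mu_{\pi^*,\gamma}(s)}{H_t(s)},$$

where $\sim$ means that the ratio tends to one. This covers decaying stepsizes and state weights that do not converge.

## 4 Conclusion

Global convergence and the exact $1/t$ coefficient of tabular softmax policy gradient both follow from the linear growth of $e^{-\theta_t}$ on one time scale. The sign of the slopes gives optimality, and homogeneity of the normalizer gives the coefficient. The state weights enter the leading term only through their cumulative sums. This explains why the distribution mismatch changes the constant but neither the limit nor the order of convergence.

## Appendix A. Auxiliary lemmas

We use three textbook facts.

- A finite irreducible Markov chain has a unique stationary distribution, and this distribution is positive.
- The Euclidean projection $q$ of $y$ onto a closed convex set $K$ satisfies $\langle y-q,\,p-q\rangle\le0$ for all $p\in K$.
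- (Stolz–Cesàro.) If $b_t$ increases strictly to infinity and $(y_{t+1}-y_t)/(b_{t+1}-b_t)\to\ell\in\mathbb R$, then $y_t/b_t\to\ell$.

The first two lemmas are routine and are proved for completeness.

**Lemma 1 (State weights).** *Under Assumptions 1 and 2, for each $s\in\tilde{\mathcal S}$, the quantities $\mu_{\pi,\gamma}(s)$, $d_{\pi,\gamma}(s)$ and $d_\pi(s)$ are positive continuous functions of the restriction of $\pi$ to $\tilde{\mathcal S}$. Consequently, $0<\inf_th_t(s)\le\sup_th_t(s)\le\eta$.*

*Proof.* Let a tilde denote restriction to $\tilde{\mathcal S}$. The chain never re-enters $\tilde{\mathcal S}$ after leaving it, so

$$\tilde\mu_{\pi,\gamma}^\top=\sum_{k\ge0}\tilde d_0^\top(\gamma\tilde P^\pi)^k=\tilde d_0^\top(I-\gamma\tilde P^\pi)^{-1}.$$

This vector is continuous in $\pi$ and is at least $\tilde d_0^\top>0$. In the episodic case, Assumption 1 says that $(\tilde P^\pi)^k\to0$, so the same holds with $\gamma=1$. Normalization preserves positivity and continuity.

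In the continuing case, $d_\pi$ is unique and positive. If $\pi_j\to\pi$, every limit point of $d_{\pi_j}$ is a stationary distribution of $P^\pi$ and hence equals $d_\pi$.

The bounds on $h_t(s)$ follow because $\Pi$ is compact and $w_\pi\le1$. ∎

When a state $s\in\tilde{\mathcal S}$ is fixed, we drop it from the notation. Thus $\theta_t$, $\pi_t$ and $A_t=A^{\pi_t}(s,\cdot)$ are vectors indexed by actions. We put

$$u_t=\theta_{t+1}-\theta_t,\qquad g_t=\langle\pi_{t+1},A_t\rangle,\qquad H_t=\sum_{k<t}h_k .$$

**Lemma 2 (Monotonicity).** *In the setting of Theorem 1, $V^{\pi_t}$ converges to a vector $V_\infty\le V^*$. Moreover, $g_t\to0$ and $u_t\to0$ at every $s\in\tilde{\mathcal S}$.*

*Proof.* We first show that $h_tg_t\ge c\|u_t\|_2^2$ for a constant $c>0$.

Consider (2). The vectors $Q^{\pi_t}(s,\cdot)$ and $A_t$ differ by a constant vector, so the projection inequality reads

$$h_t\langle A_t,\,p-\pi_{t+1}\rangle\le\langle u_t,\,p-\pi_{t+1}\rangle\qquad\text{for all }p\in\Delta(\mathcal A). \tag{6}$$

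Taking $p=\pi_t$ gives $h_tg_t\ge\|u_t\|_2^2$.

Consider (3). Here $\sum_au_t(a)=0$ and $|u_t(a)|\le B:=2\eta R_{\max}/(1-\gamma)$. Also $\pi_{t+1}(a)=\pi_t(a)e^{u_t(a)}/N_t$, where $N_t=\sum_b\pi_t(b)e^{u_t(b)}\le e^B$. Hence

$$h_tg_t=\frac1{N_t}\sum_au_t(a)e^{u_t(a)}=\frac1{N_t}\sum_au_t(a)\bigl(e^{u_t(a)}-1\bigr)\ge e^{-2B}\|u_t\|_2^2 .$$

In both cases $g_t\ge0$ on $\tilde{\mathcal S}$, and $g_t=0$ at $z$. Applying (1) with $\pi=\pi_{t+1}$ and $V=V^{\pi_t}$ gives $V^{\pi_{t+1}}-V^{\pi_t}\ge g_t\ge0$ at every state. The values are bounded above by $V^*$, so they converge. Therefore $g_t\to0$, and then $u_t\to0$. ∎

The next lemma is the core of the proof. It concerns a single softmax distribution and makes no assumption on the sign of the limiting advantages.

**Lemma 3 (Softmax dynamics at one state).** *Let $\theta_t,A_t\in\mathbb R^n$ and $0<h_t\le\eta$, and let $\pi_t$ be the softmax of $\theta_t$. Suppose that $\langle\pi_t,A_t\rangle=0$ and*

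$$u_t(a):=\theta_{t+1}(a)-\theta_t(a)=h_t\pi_t(a)A_t(a).$$

*Suppose also that $u_t\to0$, $H_t\to\infty$ and $A_t\to-\lambda\in\mathbb R^n$. Then:*

*(i) $\lambda(a)\ge0$ for every $a$.*

*(ii) If $\lambda$ has exactly one zero entry, then $\pi_t(a)\lambda(a)\sim1/(nH_t)$ whenever $\lambda(a)>0$.*

*Proof.* The sum of the logits does not change with $t$. Subtracting a common constant from all logits, we may assume that this sum is zero. Define

$$x_t(a)=e^{-\theta_t(a)},\qquad Z_t=\sum_ae^{\theta_t(a)}\ge1,\qquad \tau_t=\sum_{k<t}\frac{h_k}{Z_k}.$$

Since $\prod_ax_t(a)=1$, the normalizer is a homogeneous polynomial of degree $n-1$ in $x_t$:

$$Z_t=F(x_t),\qquad F(x)=\sum_a\prod_{b\ne a}x(b). \tag{7}$$

Since $x_t(a)\pi_t(a)=1/Z_t$, we have $x_t(a)u_t(a)=A_t(a)(\tau_{t+1}-\tau_t)$. Using $e^{-u}-1=-u(1+o(1))$ as $u\to0$, we obtain

$$x_{t+1}(a)-x_t(a)=x_t(a)\bigl(e^{-u_t(a)}-1\bigr)=\bigl(\lambda(a)+o(1)\bigr)(\tau_{t+1}-\tau_t). \tag{8}$$

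If $\tau_t$ were bounded, then $x_t$ would be bounded by (8), and $Z_t$ would be bounded by (7). This would give $\tau_t\ge H_t/\sup_kZ_k\to\infty$, a contradiction. So $\tau_t$ increases to infinity, and Stolz–Cesàro applied to (8) yields

$$\boxed{\;x_t/\tau_t\longrightarrow\lambda.\;} \tag{9}$$

Since $x_t>0$, this proves (i).

In case (ii), $D=F(\lambda)$ is the product of the nonzero entries of $\lambda$, so $D>0$. By (7), (9) and homogeneity, $Z_t\sim D\tau_t^{n-1}$. Also $\tau_{t+1}\sim\tau_t$, because $\tau_{t+1}-\tau_t\le\eta$. Therefore

$$h_t=Z_t(\tau_{t+1}-\tau_t)\sim D\tau_t^{n-1}(\tau_{t+1}-\tau_t)\sim\frac Dn\bigl(\tau_{t+1}^n-\tau_t^n\bigr),$$

and Stolz–Cesàro gives $nH_t\sim D\tau_t^n$. For $\lambda(a)>0$, we conclude that

$$\frac1{\pi_t(a)}=x_t(a)Z_t\sim\lambda(a)D\tau_t^n\sim\lambda(a)\,nH_t .$$

This proves (ii). ∎

## Appendix B. Proofs for Section 3.1

### B.1 Proof of Theorem 1

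Fix $s\in\tilde{\mathcal S}$. By Lemma 2, $A_t\to A_{V_\infty}(s,\cdot)$, $g_t\to0$ and $u_t\to0$. By Lemma 1, $\inf_th_t>0$, so $H_t\to\infty$.

For the softmax update, Lemma 3(i) gives $A_{V_\infty}(s,\cdot)\le0$. For the direct update, take $p$ in (6) to be the point mass at $a$. Then

$$A_t(a)\le g_t+\sqrt2\,\|u_t\|_2/h_t\longrightarrow0,$$

and again $A_{V_\infty}(s,\cdot)\le0$.

The advantages vanish at $z$, so $A_{V_\infty}\le0$ everywhere. By (1), $V^\pi\le V_\infty$ for every $\pi\in\Pi$. Hence $V_\infty=V^*$. ∎

### B.2 Proof of Theorem 2

Take $V=V^*$ in (1) and multiply by $d_0^\top$. For every policy $\pi$,

$$J^*-J(\pi)=\sum_{s\in\tilde{\mathcal S}}\mu_{\pi,\gamma}(s)\sum_{a\ne a^*(s)}\pi(a\mid s)\,\delta_{s,a}. \tag{10}$$

Consider either weight. By Theorem 1 and its proof, Lemma 3 applies at each $s\in\tilde{\mathcal S}$ with $\lambda(a)=\delta_{s,a}$. By Assumption 3, the $n-1$ gaps at $s$ that appear in (10) are positive, and Lemma 3(ii) gives $\pi_t(a\mid s)\delta_{s,a}\sim1/(nH_t(s))$ for each of them.

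In particular, $\pi_t(a^*(s)\mid s)\to1$. Equation (10) also forces $\pi^*(a^*(s)\mid s)=1$, so $\pi_t\to\pi^*$ on $\tilde{\mathcal S}$. By (10) and the continuity of $\mu_{\pi,\gamma}$,

$$J^*-J(\pi_t)=\frac{n-1}{n}\sum_{s\in\tilde{\mathcal S}}\frac{\mu_{\pi^*,\gamma}(s)+o(1)}{H_t(s)}. \tag{11}$$

By Lemma 1, $h_t(s)\to\eta w_{\pi^*}(s)>0$, so $H_t(s)/t$ has the same limit. Since $\mu_{\pi^*,\gamma}=\kappa_{\pi^*}d_{\pi^*,\gamma}$ on $\tilde{\mathcal S}$, it follows that

$$\lim_{t\to\infty}t\,[J^*-J(\pi_t)]=\frac{\kappa_{\pi^*}(n-1)}{\eta n}\sum_{s\in\tilde{\mathcal S}}\frac{d_{\pi^*,\gamma}(s)}{w_{\pi^*}(s)}.$$

The choice $w_\pi=d_{\pi,\gamma}$ gives (4), and $w_\pi=d_\pi$ gives (5). ∎

## References

Agarwal, A., Kakade, S. M., Lee, J. D., Mahajan, G., 2021. On the theory of policy gradient methods: Optimality, approximation, and distribution shift. *Journal of Machine Learning Research* 22(98). arXiv:1908.00261.

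Bengio, Y., Metger, T., Baum, K., 2026. Reward optimization favors undetected violations and motivated reasoning. arXiv:2612.04113.

Kakade, S., Langford, J., 2002. Approximately optimal approximate reinforcement learning. *International Conference on Machine Learning*.

Laroche, R., Tachet des Combes, R., 2021. Dr Jekyll and Mr Hyde: The strange case of off-policy policy updates. *Advances in Neural Information Processing Systems*. arXiv:2109.14727.

Lattimore, T., 2026. A Lyapunov analysis of softmax policy gradient for stochastic bandits. arXiv:2603.26547.

Liu, J., Li, W., Lin, D., Wei, K., Zhang, Z., 2023. On the convergence of projected policy gradient for any constant step sizes. arXiv:2311.01104.

Liu, J., Li, W., Wei, K., 2024. Elementary analysis of policy gradient methods. arXiv:2404.03372.

Mei, J., Xiao, C., Szepesvári, C., Schuurmans, D., 2020. On the global convergence rates of softmax policy gradient methods. *International Conference on Machine Learning*, PMLR 119, 6820–6829.

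Nota, C., Thomas, P. S., 2020. Is the policy gradient a gradient? *International Conference on Autonomous Agents and Multiagent Systems*. arXiv:1906.07073.

Puterman, M. L., 1994. *Markov Decision Processes: Discrete Stochastic Dynamic Programming*. Wiley.

Sutton, R. S., McAllester, D., Singh, S., Mansour, Y., 1999. Policy gradient methods for reinforcement learning with function approximation. *Advances in Neural Information Processing Systems*.

Thomas, P., 2014. Bias in natural actor-critic algorithms. *International Conference on Machine Learning*.

Wang, W., Zhou, X., He, J., Duan, X., 2025. Analysis of on-policy policy gradient methods under distribution mismatch. arXiv:2503.22244. Theorem numbers refer to the revised version containing the exact asymptotic rates.
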